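# Noise Slows Information Maximization Even When Every Set of States Can Be Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Maximization (InfoMax) identifies an unknown state $Y$ by always performing the most informative test. Chattopadhyay, Haeffele, Vidal and Geman (2024) showed that it needs $O(H)$ binary tests on average, where $H$ is the entropy of $Y$, if after every history some test is within $\delta$ of being balanced. They verify this condition on data without noise, and assume it separately for noisy histories. We show that no comparable guarantee follows from the noiseless condition.

We take $Y$ uniform and the tests repeatable, with binary symmetric noise. The noise level, the target confidence and $\delta$ are fixed. Under the noiseless condition, the worst-case number of tests is $H^2$ up to logarithmic factors. Under the much stronger condition that *every* set of at least two states has a test within $\delta$ of bisecting it, we prove the bound $O((H\ln H)^{3/2})$. The exponent $3/2$ is optimal when $\delta$ is close enough to $1/2$, depending on the noise level. For every $\delta>1/6$ we prove a lower bound of order $H^{4/3}/\ln H$.

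## 1. Introduction

Diagnosis, experimental design and the game of twenty questions all involve choosing tests one at a time until an unknown state $Y$ can be predicted. InfoMax makes each choice greedily. Chattopadhyay et al. (2024) explain its efficiency through *$\delta$-unpredictability*: until the algorithm stops, some test is true with conditional probability within $\delta$ of one-half. Write $H$ for the entropy of $Y$ and $h$ for the binary entropy function. They bound the mean number of tests by $H/h(\frac12+\delta)$ without noise, and by $H/(h(\frac12+\delta)-h(\alpha))$ when each answer is flipped with probability $\alpha$.

The two hypotheses differ considerably. The noiseless one concerns a single decision tree, and the authors check it on two datasets, with $\delta=0.17$ and $\delta=0.22$. The noisy one concerns every posterior that false answers can produce. The authors list the lack of testable conditions among their limitations. A natural improvement of their results would therefore derive the noisy guarantee from a property of the noiseless tests.

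We determine how far such an improvement can go, for uniform $Y$, repeatable tests, and fixed noise level, confidence and $\delta$.

- **The noiseless hypothesis gives exponent 2.** It implies that InfoMax uses $O(H^2)$ noisy tests on average. There are instances on which InfoMax bisects perfectly without noise, yet needs $\Omega(H^2/\ln^2H)$ tests with noise.
- **Splitting every set gives exponent at most 3/2.** If every set of at least two states has a test within $\delta<1/2$ of bisecting it, InfoMax uses $O((H\ln H)^{3/2})$ tests on average.
- **That exponent cannot be lowered.** For every noise level and all $\delta$ close enough to $1/2$, such instances can require $\Omega((H/\ln H)^{3/2})$ tests. For every $\delta>1/6$, they can require $\Omega(H^{4/3}/\ln H)$ tests.

Three states cannot be split more evenly than one against two, so the condition forces $\delta\ge1/6$. The linear bound thus fails for every feasible $\delta$, except possibly this endpoint.

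## 2. Related Work

**Oracle tests.** Approximate bisection was studied by Garey & Graham (1974) and Loveland (1985). Mussmann & Liang (2018, Lemma 3.1) show that their split-neighborly and coherence conditions provide a balanced test for every set of states, which is the property studied in §5. Dasgupta (2004) gives instances on which the noiseless greedy strategy is far from optimal. Distracting a greedy strategy with weak tests is a familiar idea from such examples. In our instances the noiseless strategy is optimal up to a constant, and the distraction takes effect only under noise.

**Noisy tests.** A noiseless tree of depth $k$ can be simulated by majority votes with $O(k\ln k)$ tests (Kääriäinen, 2006; Nowak, 2011). Nowak (2011) obtains $O(H)$ bounds for a modified greedy rule on neighborly classes. Naghshvar et al. (2013) analyze a different selection rule under a condition on all posteriors. For InfoMax itself, Chen et al. (2015) compare its information gain with that of an optimal policy. Their comparison loses a factor of order $H$ in the number of tests, so it gives nothing below order $H^2$ here. We know of no earlier subquadratic upper bound or superlinear lower bound for noisy InfoMax under the assumption that every set can be split.

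Our proofs adapt two classical ideas: grouping states by accumulated lies (Berlekamp, 1964), and bounding the probability of a set by the visits of a random chain (Lubell, 1966).

## 3. Problem Setting and Preliminaries

Let $Y$ be uniform on a set $\mathcal Y$ of $n$ states. Logarithms are natural, so $H=\ln n$. Let $\mathcal T$ be a set of functions $T:\mathcal Y\to\{0,1\}$ that together determine $Y$. Performing $T$ returns $T(Y)$, flipped with probability $\alpha\in(0,\frac12)$. Tests may be repeated, and all flips are independent. Put $\lambda=(1-\alpha)/\alpha$ and $C_\alpha=\ln2-h(\alpha)$.

**Information maximization.** The *balance* of $T$ under a distribution $\nu$ is $\min\{\nu(T=0),\nu(T=1)\}$. A test of posterior balance $b$ has information gain
$$h(\alpha+(1-2\alpha)b)-h(\alpha)\ \ge\ 2bC_\alpha,$$
by concavity. The gain is strictly increasing in $b$, so InfoMax performs a test of largest balance. Ties may be broken by any rule that depends only on the history.

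Fix $\gamma\in(0,1)$, and let $\tau$ be the first time some state has posterior probability at least $\gamma$. In proofs we let the process continue after $\tau$. Asymptotic notation refers to $n\to\infty$, with constants depending on $\alpha,\gamma,\delta$.

**Definition 3.1.** Let $\delta\in[0,\frac12)$. A test *splits* $S\subseteq\mathcal Y$ if the fraction of $S$ on which it equals 1 is within $\delta$ of $\frac12$.

- $\mathcal T$ is *oracle $\delta$-unpredictable* if some test splits each set of at least two states that arises as the set of consistent states when InfoMax is run without noise.
- $\mathcal T$ is *hereditarily $\delta$-unpredictable* if every $S\subseteq\mathcal Y$ with $|S|\ge2$ is split by some test.

The first condition is the hypothesis of Theorem 4.1 of Chattopadhyay et al. The second implies the first. We use their entropy argument in the following form.

**Lemma 3.2.** *Start from any distribution on $\mathcal Y$. If every test performed before a stopping time $\sigma$ has balance at least $b$, then $\mathbb E\sigma\le H/(2bC_\alpha)$.*

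*Proof.* The posterior entropy lies in $[0,H]$. Each test before $\sigma$ lowers it by at least $2bC_\alpha$ in conditional expectation. Apply optional stopping at $\min(\sigma,t)$ and let $t\to\infty$. ∎

## 4. Performance Bounds For Oracle-Unpredictable Tests

### 4.1. A quadratic bound

**Theorem 4.1.** *Let $\mathcal T$ be oracle $\delta$-unpredictable, and put $k=H/\ln\frac1{1/2+\delta}$. Then*
$$\mathbb E\tau\le\frac{kH}{2(1-\gamma)C_\alpha}=O(H^2).$$
*The same bound holds when InfoMax starts from any posterior.*

*Proof.* We use the standard majority-path argument. The noiseless tree has depth at most $k$. Given a posterior $\nu$, descend this tree by giving each test its more probable value under $\nu$. If all balances are at most $b$, the union bound shows that the leaf reached has probability at least $1-kb$. Hence, before $\tau$, some test has balance at least $(1-\gamma)/k$. Apply Lemma 3.2. ∎

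### 4.2. Can the exponent be lowered?

**Theorem 4.2.** *Fix $\alpha\in(0,\frac12)$ and $\gamma\in(0,1)$. For infinitely many $n$ there is an oracle $0$-unpredictable test set on which noiseless InfoMax always uses exactly $\log_2n$ tests, while noisy InfoMax has $\tau=\Omega(H^2/\ln^2H)$ with probability at least $\frac12$.*

The proof is in §A.3.

## 5. Performance Bounds For Hereditarily Unpredictable Tests

### 5.1. A bound with exponent 3/2

**Theorem 5.1.** *Fix $\alpha\in(0,\frac12)$, $\gamma\in(0,1)$ and $\delta<\frac12$. For every hereditarily $\delta$-unpredictable test set,*
$$\mathbb E\tau=O\big((H\ln H)^{3/2}\big).$$

*Proof idea* (full proof in §A.1). Suppose that InfoMax reaches a posterior under which every test has balance at most $\beta$, although $Y$ is still uncertain. Its history then predicts every test with error at most $\beta$. We use these predictions as the answers in a second search, which always splits a set of nearly equiprobable states. After $O(H)$ rounds, the log-probabilities in that search are spread over only about $H\beta$ levels. We show that the search continues to gain information unless they are spread over about $1/\beta$ levels. Up to logarithms, this forces $\beta\gtrsim H^{-1/2}$.

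### 5.2. Is the exponent optimal?

**Theorem 5.2.** *For every $\alpha\in(0,\frac12)$ there is $\delta_\alpha<\frac12$ with the following property. For every $\delta\in[\delta_\alpha,\frac12)$ and $\gamma\in(0,1)$, and for infinitely many $n$, there is a hereditarily $\delta$-unpredictable test set on which*
$$\tau=\Omega\big((H/\ln H)^{3/2}\big)$$
*with probability at least $\frac12$.*

**Theorem 5.3.** *Fix $\alpha\in(0,\frac12)$, $\gamma\in(0,1)$ and $\delta\in(\frac16,\frac12)$. For infinitely many $n$ there is a hereditarily $\delta$-unpredictable test set on which $\tau=\Omega(H^{4/3}/\ln H)$ with probability at least $\frac12$.*

*Proof idea* (full proofs in §§A.2–A.6). Part of the state is a word whose letters can be tested. If no letter splits a set $S$, then a substantial part of $S$ lies in a Hamming ball. We show that a constant fraction of any subset of that ball has small probability under all the posteriors InfoMax is likely to reach. Adding the indicators of these subsets makes every set splittable, but InfoMax never uses them. It prefers weak tests about the other part of the state.

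For Theorem 5.3, the small probabilities come from fluctuations in the number of misread letters. For Theorem 5.2, we introduce a rare letter that passes whichever confirmation test InfoMax chooses. Its frequency remains unknown, which spreads the posterior much further.

### 5.3. Comparison with earlier bounds

| Assumption | Upper bound for InfoMax | Worst-case lower bound |
|---|---|---|
| Unpredictable on all noisy histories, $\delta<\frac12-\alpha$ (Chattopadhyay et al.) | $O(H)$ | |
| Hereditary, $\delta>\frac16$ | $O((H\ln H)^{3/2})$ | $\Omega(H^{4/3}/\ln H)$ |
| Hereditary, $\delta\ge\delta_\alpha$ | $O((H\ln H)^{3/2})$ | $\Omega((H/\ln H)^{3/2})$ |
| Oracle, any $\delta$ | $O(H^2)$ | $\Omega(H^2/\ln^2H)$ |

On all our instances, the noiseless tree with majority votes finds $Y$ with probability at least $\gamma$ using $O(H\ln H)$ tests. Exact Bayesian InfoMax is therefore polynomially slower than this simple alternative.

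Each lower bound concerns only a bounded initial segment of the run. It therefore also holds when tests cannot be repeated, provided each is supplied in sufficiently many independent copies, as the model of Chattopadhyay et al. allows.

## Limitations

- The bounds leave logarithmic gaps. For $\frac16<\delta<\delta_\alpha$, we only place the hereditary exponent in $[\frac43,\frac32]$. Our $\delta_\alpha$ is very close to $\frac12$.
- The upper bounds assume a uniform prior and repeatable tests.
- The hereditary examples use very large test sets and are asymptotic. They make no prediction about particular datasets.

## A. Appendix

### A.1. Proof of Theorem 5.1

Write $\mathsf H(\cdot)$ for Shannon entropy. Let $g(x)=(1+x)\ln(1+x)-x\ln x$, the largest entropy of a nonnegative integer variable with mean $x$. This function is increasing and concave, with $g(0)=0$ and $g(x)\ge x$ on $[0,1]$. Put
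$$a=(\tfrac12-\delta)/e,\qquad L=\lceil16\ln n/h(a/2)\rceil .$$

**Lemma A.1.** *Let $\mathcal T$ be hereditarily $\delta$-unpredictable. Let $(Y,Z)$ be any random pair with $\mathbb P(Y=y)\le e^D/n$ for all $y$. Suppose that, given any value of $Z$, all test balances and all state probabilities are at most $\beta\le\frac12$. Put $\eta=h(\beta)$. If $\eta\le h(a/2)/32$ and $1+D\le L\eta$, then*
$$L\eta\,g(\eta)\ge a^2/544 .$$

*Proof.* Put $w=1/(34L\eta)$. If $w\le\beta$, the claim follows from $\beta\le\eta\le g(\eta)$. Assume $w>\beta$.

*The second search.* We define tests $T_t$ and bits $A_t$ recursively, for $1\le t\le L$. Let $P_t$ be the joint mass function of $(Y,A_{\le t})$, and put
$$G_t=D-\ln\big(nP_t(Y,A_{\le t})\big),\qquad J_t=\lfloor G_t\rfloor .$$
Then $0\le G_0\le G_1\le\cdots$ and $\mathbb EG_0\le D$.

Given $A_{<t}$, the value of $J_{t-1}$ partitions the possible states into levels. Within a level, conditional probabilities differ by a factor of at most $e$. Let $S_t$ be a most probable level. Choose $T_t$ to split $S_t$ if $|S_t|\ge2$, and arbitrarily otherwise. Let $A_t$ be the more probable value of $T_t$ given $Z$, and let $B_t=T_t(Y)$.

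Both $T_t$ and $A_t$ are functions of $Z$, so $\mathbb P(A_t\ne B_t)\le\beta$. Fano's inequality gives
$$\mathsf H(B_t\mid A_t)\le\eta,\qquad \mathbb E(G_t-G_{t-1})=\mathsf H(A_t\mid Y,A_{<t})\le\eta. \tag{1}$$

*There is usually a heavy level.* By (1), $\mathbb EJ_{t-1}\le2L\eta$. With probability at least $\frac34$, therefore, $\mathbb E[J_{t-1}\mid A_{<t}]\le8L\eta$. In that case the levels numbered at most $16L\eta$ carry half the conditional mass. There are at most $17L\eta$ of them, so $S_t$ has mass at least $w$.

Since $A_{<t}$ is a function of $Z$, each state has conditional probability at most $\beta<w$. Thus $|S_t|\ge2$ in this case, and
$$\mathbb P(B_t=1\mid A_{<t},\,Y\in S_t)\in[a,1-a]. \tag{2}$$

*Few rounds are balanced overall.* By (1) and the chain rule,
$$\sum_t\mathsf H(B_t\mid A_{<t})\le \mathsf H(A_{\le L})+L\eta\le\ln n+2L\eta\le Lh(a/2)/8 .$$
So the expected number of rounds with $\mathbb P(B_t=1\mid A_{<t})\in[\frac a2,1-\frac a2]$ is at most $L/8$.

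In expectation, at least $L/2$ rounds therefore have a level of mass at least $w$ that satisfies (2), while the overall probability lies outside $[\frac a2,1-\frac a2]$. In such a round, Pinsker's inequality shows that $B_t$ carries at least $wa^2/2$ information about the level. Hence
$$\sum_tI(J_{t-1};B_t\mid A_{<t})\ge Lwa^2/4. \tag{3}$$

*There is little to learn about the level.* We have
$$\mathsf H(J_t\mid A_{\le t})\le \mathsf H(J_{t-1}\mid A_{<t})-I(J_{t-1};A_t\mid A_{<t})+\mathsf H(J_t-J_{t-1}).$$
Also $\mathbb E(J_L-J_0)\le L\eta+1\le2L\eta$. Summing over $t$ and using the concavity of $g$ gives
$$\sum_tI(J_{t-1};A_t\mid A_{<t})\le g(D)+Lg(2\eta)\le3Lg(\eta).$$
By (1), replacing $A_t$ with $B_t$ adds at most $\eta\le g(\eta)$ to each term. Comparison with (3) gives $wa^2/4\le4g(\eta)$, which is the claim. ∎

*Proof of the theorem.* Let $\beta=c_0H^{-1/2}(\ln H)^{-3/2}$, for a small constant $c_0$. Let $\sigma$ be the first time all balances are at most $(1-\gamma)\beta$. By Lemma 3.2, $\mathbb E\sigma=O((H\ln H)^{3/2})$.

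Let $Z$ be the history at time $\sigma$, let $\hat y$ be a posterior mode, and let $F$ be the event that $\hat y$ has posterior probability less than $\gamma$. We claim that $\mathbb P(F)<1/H$ for large $n$.

Suppose otherwise. Each $y\ne\hat y$ is separated from $\hat y$ by a test, whose balance is at least the posterior probability of $y$. That probability is therefore at most $(1-\gamma)\beta$.

Now condition $(Y,Z)$ on $F\cap\{Y\ne\hat y\}$. This multiplies posterior probabilities by at most $1/(1-\gamma)$, so all balances and state probabilities given $Z$ are at most $\beta$. We may take $D=\ln(H/(1-\gamma))$. As $n\to\infty$,
$$\eta\to0,\qquad L\eta=\Theta\big(\sqrt{H/\ln H}\big),\qquad L\eta\,g(\eta)\to\frac{2c_0^2}{h(a/2)}.$$
For small $c_0$ this contradicts Lemma A.1, proving the claim.

Outside $F$ we have $\tau\le\sigma$. On $F$, Theorem 4.1 bounds the expected remaining time by $O(H^2)$. Thus $\mathbb E\tau\le\mathbb E\sigma+O(H)$. ∎

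### A.2. Keeping InfoMax occupied

All three constructions have $Y=(W,X)$, uniform on $\mathcal W\times[q]^d$, with $q\ge10$. Each specifies a family $\mathcal N$ of distributions on $\mathcal W$. The family contains the uniform distribution, and its members give every point probability less than $\gamma$.

Call $R\subseteq\mathcal W$ *light* if $\nu(R)<1/q$ for all $\nu\in\mathcal N$. Call $A\subseteq\mathcal Y$ light if every section $\{w:(w,x)\in A\}$ is light. There are three kinds of tests:

- *base tests*, which are specified functions of $W$;
- all *decoys* $\mathbf 1[X_j=v]$, for $j\in[d]$ and $v\in[q]$;
- indicators of some or all light sets.

Let $\zeta$ be the first time the posterior of $W$ leaves $\mathcal N$. Let $\xi$ be the first time every $X_j$ has a value of posterior probability greater than $1-1/q$.

**Lemma A.2.** *Before time $\min(\zeta,\xi)$, InfoMax performs only base tests and decoys, each of balance at least $1/q$. Moreover,*
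$$\mathbb P(\tau>qd/100)\ge\tfrac{39}{40}-\mathbb P(\zeta<\xi).$$

*Proof.* As long as only base tests and decoys have been performed, $W,X_1,\dots,X_d$ are independent under the posterior. Before $\zeta$, every light test then has balance less than $1/q$. Before $\xi$, the most probable value of some $X_j$ has probability in $[1/q,1-1/q]$, so its decoy has balance at least $1/q$. Induction proves the first statement. The condition on $\mathcal N$ gives $\tau\ge\min(\zeta,\xi)$.

Stop the process at $t^*=\min(\zeta,\xi,\lfloor qd/100\rfloor)$. Call the first $\lfloor q/2\rfloor$ distinct values tested for a coordinate *early*. Let $N$ count the coordinates whose true value has been tested early. Given the past, including the noiseless values of earlier decoys, a new early value is correct with probability at most $2/q$. Hence $\mathbb EN\le d/50$.

At least $49d/50$ coordinates have had at most $q/2$ values tested. For each of these, all tested values are early, and the untested values are equally probable. If $t^*=\xi$, the value of probability greater than $1-1/q$ must therefore be early. On that event, the conditional mean of $N$ given the history is at least $\frac{49}{50}\cdot\frac9{10}d>\frac45d$. Thus $\mathbb P(t^*=\xi)\le1/40$, and the bound follows. ∎

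When all light sets are included, we use the following criterion. Put $p=\frac12-\delta\le\frac13$.

$(\ast)$ *If $|S|\ge2$ and $S$ has a light subset of size at least $p|S|$, then some test splits $S$.*

Indeed, subsets of light sets are light, and $\lceil p|S|\rceil\le|S|/2$.

### A.3. Proof of Theorem 4.2

Let $\mathcal W=\{0,1\}^m$, with the bits as base tests. Put $\beta=1/(\lambda q)$. Let $\mathcal N$ consist of the product distributions whose marginals all lie in $[\beta,1-\beta]$.

One answer reduces any posterior probability by a factor of at most $\lambda$. Before $\min(\zeta,\xi)$, a bit is tested only when its balance is at least $1/q$. Therefore $\mathbb P(\zeta<\xi)=0$.

Take $q$ a large power of two, $d=q$ and $m=\lceil2\lambda q\ln q\rceil$. Every point of $\mathcal W$ has probability at most $(1-\beta)^m\le q^{-2}$ under $\mathcal N$, so it is light. Include the light tests
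$$\mathbf 1[W=w\text{ and the }l\text{-th binary digit of }X\text{ is }1]$$
for all $w$ and $l$. Since $H=\Theta(q\ln q)$, Lemma A.2 gives the noisy lower bound.

Without noise, the only exactly balanced tests are at first the unknown bits of $W$. Once $W$ is known, each unknown digit of $X$ gives an exactly balanced test. A decoy is exactly balanced only when its coordinate has two remaining values, and it then acts as a digit test. So the consistent set is always a subcube, and every step halves it. ∎

### A.4. Finding large light subsets

Fix $B\subseteq\mathcal W$ and $c>0$. Let $Q_j(w,w')$, $j\ge1$, be nonnegative weights with
$$\sum_{w}Q_j(w,w')\le1\qquad(w'\in B). \tag{4}$$
Call a finite Markov chain $(W_k)$ on $\mathcal W$ *admissible* if its transition probabilities satisfy
$$\sum_{w'}\frac{P_{k,k+j}(w,w')^2}{Q_j(w,w')}\le e^{-2cj} \tag{5}$$
for all $k,j$ and every possible value $w\in B$ of $W_k$. Here $0/0=0$.

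**Lemma A.3.** *Let $0<\varepsilon<1$. Every $R\subseteq B$ has a subset $R'$, with $|R'|\ge(1-\varepsilon)|R|$, that every admissible chain visits at most $1+2/(c\varepsilon)$ times in expectation.*

*Proof.* Put $f(w)=\sum_je^{-cj}Q_j(w,R)$. By (4), $\sum_{w\in R}f(w)\le|R|/c$. So $R'=\{w\in R:f(w)\le1/(c\varepsilon)\}$ has the required size. By Cauchy–Schwarz and (5),
$$P_{k,k+j}(w,R)\le e^{-cj}\sqrt{Q_j(w,R)}\le e^{-cj}\big(1+Q_j(w,R)\big).$$
After the first visit to $R'$, the expected number of further visits is therefore at most $1/c+1/(c\varepsilon)$. ∎

The set $R'$ does not depend on the chain. This lets one set be light for a whole family of posteriors.

### A.5. Proof of Theorem 5.3

Use $\mathcal W$, $\beta$, $\mathcal N$ and the base tests of §A.3, and include all light sets. Take $m=Mq^3$, for a large constant $M$, and $d=\lceil m/\ln q\rceil$. As before, $\mathbb P(\zeta<\xi)=0$. Since $H=\Theta(q^3)$, Lemma A.2 gives the lower bound. It remains to show that every set is split.

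As $p<\frac13$, we can fix $x_0<\frac12$ and $\varepsilon>0$ with $(1-\varepsilon)(1-p/x_0)\ge p$. Suppose no bit splits $S$, and let $w^\circ$ be the word of majority bits on $S$. Let $B$ be the Hamming ball of radius $x_0m$ about $w^\circ$. By Markov's inequality, at least a fraction $1-p/x_0$ of $S$ has $W\in B$. By $(\ast)$, it suffices to show that every $R\subseteq B$ has a light subset of size at least $(1-\varepsilon)|R|$, and to apply this in each section.

Put $\omega_i(w')=1/(2x_0)$ if $w'_i\ne w^\circ_i$, and $\omega_i(w')=1/(2(1-x_0))$ otherwise. For words at distance $j$, define
$$Q_j(w,w')=\binom mj^{-1}\prod_{i:\,w_i\ne w'_i}\omega_i(w'),$$
and let $Q_j$ vanish on other pairs.

Maclaurin's inequality states that the average product of $j$ distinct entries of a nonnegative list is at most the $j$-th power of the list's mean. For $w'\in B$, the mean of the $\omega_i(w')$ is at most 1. This proves (4).

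For a word $z$, let $W_k$ be $z$ with the first $k$ positions of a uniformly random ordering flipped. For $k+j\le2\beta m$, the nonzero transition probabilities equal
$$\binom{m-k}j^{-1}\le(1-2\beta)^{-j}\binom mj^{-1}.$$
Suppose $w$ is at distance $xm\le x_0m$ from $w^\circ$. Maclaurin's inequality bounds the left side of (5) by
$$\left(\frac{2x_0(1-x)+2x(1-x_0)}{(1-2\beta)^2}\right)^j\le\left(\frac{4x_0(1-x_0)}{(1-2\beta)^2}\right)^j .$$
For large $q$, the chain $(W_k)_{k\le2\beta m}$ is thus admissible, with $c>0$ depending only on $x_0$.

Every member of $\mathcal N$ is a mixture of the laws $\nu_z$ obtained by flipping each bit of $z$ independently with probability $\beta$. The law $\nu_z$ is that of $W_k$ with an independent index $k\sim\mathrm{Bin}(m,\beta)$. This index has point probabilities $O((\beta m)^{-1/2})$, and exceeds $2\beta m$ with probability at most $1/(\beta m)$. The set $R'$ from Lemma A.3 therefore satisfies
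$$\nu_z(R')=O\big((\beta m)^{-1/2}\big)=O\big(M^{-1/2}q^{-1}\big)$$
for every $z$. For large $M$, it is light. ∎

### A.6. Proof of Theorem 5.2

**The instance.** Let $K$ be a large integer. Put $m=d=K^2$ and $q=\lfloor K/M\rfloor$, where $M>12$ is a constant chosen below. Let $W=(\vartheta,V)$ be uniform on $\{K,\dots,2K-1\}\times[3m]^m$.

Define letters $U_i\in\{00,01,10,11\}$ as follows. Set $U_i=11$ if $V_i\le3\vartheta$, and divide the other values of $V_i$ equally among the other three letters. Call $11$ a *star*. Given $\vartheta=\theta$, the letters are independent with law
$$\mu_\theta(11)=s,\qquad\mu_\theta(00)=\mu_\theta(01)=\mu_\theta(10)=\frac{1-s}3,\qquad s=\frac\theta m\in\Big[\frac1K,\frac2K\Big).$$
The base tests are the two bits of each letter. All light sets are included.

**The posteriors.** Let $\ell_{i1},\ell_{i2}$ be the numbers of positive answers minus negative answers to the two tests of letter $i$. The likelihood of the letter $ab$ is proportional to $\lambda^{a\ell_{i1}+b\ell_{i2}}$. Put
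$$\rho_i=\frac{3\lambda^{\ell_{i1}+\ell_{i2}}}{1+\lambda^{\ell_{i1}}+\lambda^{\ell_{i2}}}.$$
By Bayes' rule, the posterior $\nu$ determined by these counts satisfies
$$\nu(\vartheta=\theta)\propto\prod_i\big(1+s(\rho_i-1)\big). \tag{6}$$
Given $\theta$, the letters are independent, and letter $i$ is a star with probability
$$\sigma_i(\theta)=\frac{s\rho_i}{1+s(\rho_i-1)}.$$
Its law conditional on not being a star does not depend on $\theta$. Given $(\vartheta,U)$, the variable $V$ remains uniform.

Let $\mathcal N$ consist of these posteriors for all counts satisfying

1. $\min(\ell_{i1},\ell_{i2})\le0$ for every $i$;
2. $\big|\sum_i\rho_i-m\big|\le30K$;
3. $\sum_i\rho_i(3-\rho_i)\ge\kappa m$.

The constant $\kappa=\kappa(\alpha)\in(0,1]$ is chosen in Step 1, independently of $M$. The prior has $\rho_i=1$ and belongs to $\mathcal N$.

Condition 1 gives $\rho_i<3$ and $\sigma_i(\theta)\le3s<6/K$. By condition 2, the logarithm of the product in (6) is $s\sum_i(\rho_i-1)+O(s^2m)=O(1)$. Hence
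$$\nu(\vartheta=\theta)=O(1/K)\qquad\text{for all }\nu\in\mathcal N\text{ and all }\theta. \tag{7}$$
In particular, all point probabilities are below $\gamma$ for large $K$.

**Step 1: the posterior is likely to remain in $\mathcal N$.** Stop the process at $\min(\zeta,\xi)$.

*Condition 1.* We claim that, within a letter, InfoMax never performs the test with the strictly smaller count. Suppose $\ell_{i1}>\ell_{i2}$, so that $\ell_{i2}\le0$. Write $y_{ab}$ for the posterior probability of $U_i=ab$. Then $y_{10}>y_{01}$ and $y_{01}\le y_{00}$.

- If $y_{00}>y_{11}$, then $y_{01}+y_{11}$ is smaller than both $y_{10}+y_{11}$ and $y_{00}+y_{01}$. The first test is then strictly more balanced than the second.
- If $y_{00}\le y_{11}$, the second test has balance at most $2y_{11}\le12/K<1/q$. By Lemma A.2, it is not performed.

The other case is symmetric. The smaller count therefore never increases, and condition 1 persists.

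*Condition 2.* Condition on $\vartheta=\theta$. Each $\sigma_i(\theta)$ is then a martingale in time, starting at $s$ and staying in $[0,3s]$. At most one of them changes at each step, so they are orthogonal. Their sum starts at $\theta$ and has variance at most $4s^2m\le16$.

By the martingale maximal inequality, the sum stays within 16 of $\theta$ with probability at least $\frac{15}{16}$. For large $K$ we have $|\sigma_i(\theta)-s\rho_i|\le7s^2$. On that event, therefore,
$$\Big|\sum_i\rho_i-m\Big|\le\frac{16}s+7sm\le30K .$$

*Condition 3.* Generate in advance an infinite sequence of answers for each base test. Let $E_i$ be the event that:

- $U_i=01$;
- the answers to the first test of letter $i$ begin $0,0$;
- the answers to its second test begin $0,1$, and their running count is never negative afterwards.

Given $\vartheta$, these events are independent. By the gambler's ruin formula, each has probability at least $\frac14\alpha(1-\alpha)^3(1-1/\lambda)$.

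On $E_i$, we always have $\ell_{i2}\ge-1$, so the claim above gives $\ell_{i1}\in\{0,-1,-2\}$. If $\ell_{i2}\le0$, then $\lambda^{-3}\le\rho_i\le1$. If $\ell_{i2}>0$, the second test was earlier performed at count $-1$. This forces $\ell_{i1}\le-1$, and so $\lambda^{-2}\le\rho_i\le3/\lambda$.

Thus, on $E_i$, the quantity $\rho_i(3-\rho_i)$ stays above a positive constant depending only on $\alpha$. It is nonnegative for every other letter. By Chebyshev's inequality, for a suitable $\kappa(\alpha)$, condition 3 holds throughout with probability $1-o(1)$.

We conclude that $\mathbb P(\zeta<\xi)\le\frac1{16}+o(1)$. Since $H=\Theta(K^2\ln K)$, Lemma A.2 shows that, with probability at least $\frac12$,
$$\tau>qd/100=\Theta(K^3)=\Theta\big((H/\ln H)^{3/2}\big).$$

**Step 2: admissible chains.** Put $r=\kappa/200$. Fix a word $u^\circ$ without stars. Let $B\subseteq\mathcal W$ consist of the points whose word $U$ differs from $u^\circ$ in at most $2r^2m$ letters. For a non-star letter $v$, put $\pi_i(v)=1-2r$ if $v=u^\circ_i$, and $\pi_i(v)=r$ otherwise.

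For $\theta'=\theta+j$, put $\varphi=j/(m-\theta)=O(1/K)$. Let $Q(u,u')=\prod_iQ^i(u_i,u_i')$, where the nonzero entries are
$$Q^i(11,11)=1,\qquad Q^i(v,v)=1-\varphi,\qquad Q^i(v,11)=3\varphi\,\pi_i(v)\qquad(v\ne11).$$
Since $(1-s)\varphi=j/m$ and $\sum_v\pi_i(v)=1$, we have $\mu_\theta Q^i=\mu_{\theta'}$.

Exactly $N_\theta(u)=(3m)^m\prod_i\mu_\theta(u_i)$ points of $\mathcal W$ have $(\vartheta,U)=(\theta,u)$. For points $w,w'$ with labels $(\theta,u)$ and $(\theta+j,u')$, set
$$Q_j(w,w')=Q(u,u')/N_{\theta+j}(u'),$$
and let $Q_j$ vanish on other pairs. The identity $\mu_\theta Q^i=\mu_{\theta'}$ gives (4).

Given $\nu\in\mathcal N$, build a chain indexed by $\theta=K,\dots,2K-1$. Draw its first word from $\nu(\cdot\mid\vartheta=K)$. In passing from $\theta$ to $\theta'$, keep the stars, and turn each other letter into a star independently with probability
$$\psi_i=1-\frac{1-\sigma_i(\theta')}{1-\sigma_i(\theta)}=\frac{\varphi\rho_i}{1+(\theta'/m)(\rho_i-1)}=\varphi\rho_i\big(1+O(1/K)\big).$$
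These transitions compose consistently. At each index, draw $V$ afresh, uniformly given $\theta$ and the word. The resulting Markov chain has law $\nu(\cdot\mid\vartheta=\theta)$ at index $\theta$.

For $w\in B$ with word $u$, the left side of (5) equals
$$\prod_{i:\,u_i\ne11}\left(\frac{(1-\psi_i)^2}{1-\varphi}+\frac{\psi_i^2}{3\varphi\,\pi_i(u_i)}\right)\le\exp\big(\varphi\Sigma+O(\varphi m/K)\big),$$
where
$$\Sigma=\sum_{i:\,u_i\ne11}\Big(1-2\rho_i+\frac{\rho_i^2}{3\pi_i(u_i)}\Big).$$
By conditions 2 and 3,
$$\sum_{i=1}^m\Big(1-2\rho_i+\frac{\rho_i^2}3\Big)=\sum_i(1-\rho_i)-\frac13\sum_i\rho_i(3-\rho_i)\le30K-\frac{\kappa m}3 .$$
Compare $\Sigma$ with this sum, using $0<\rho_i<3$. A letter with $u_i=u^\circ_i$ adds at most $12r$. Any other non-star letter adds at most $3/r$. Omitting a star adds at most $2\le3/r$. At most $2r^2m$ letters are of the last two kinds, so
$$\Sigma\le30K-\kappa m/3+18rm .$$
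Since $\varphi m\ge j$, the left side of (5) is at most $e^{-\kappa j/5}$ for large $K$. The chain is thus admissible with $c=\kappa/10$.

Apply Lemma A.3 with $\varepsilon=\frac12$, and use (7). Every $R\subseteq B$ has a subset $R'$ such that
$$|R'|\ge|R|/2,\qquad \nu(R')=O(1/K)\quad\text{for all }\nu\in\mathcal N. \tag{8}$$

**Step 3: every set is split.** Put $p=r^2/4$ and $\delta_\alpha=\frac12-p$. Suppose $|S|\ge2$ and no base test splits $S$. Form the word of majority bits on $S$. The mean number of letters in which an element of $S$ differs from this word is less than $2pm$. So at least half of $S$ differs from it in at most $r^2m$ letters.

Replace the stars of the majority word by $00$ to obtain $u^\circ$, and define $B$ as in Step 2. Every element of that half has $W\in B\cup B_*$, where $B_*$ is the set of points with at least $r^2m$ stars. Under any $\nu\in\mathcal N$, the mean number of stars is at most $6K$. Hence $\nu(B_*)\le6/(r^2K)$.

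In each section of that half, keep the points in $B_*$ and apply (8) to the rest. This gives a subset of $S$ of size at least $|S|/4$. Each of its sections has probability at most $C/K$ under every $\nu\in\mathcal N$, where $C$ depends only on $\alpha$.

Choose $M>\max(C,12)$. The subset is then light, and $(\ast)$ shows that some test splits $S$. The test set is therefore hereditarily $\delta_\alpha$-unpredictable, and hence hereditarily $\delta$-unpredictable for every $\delta\in[\delta_\alpha,\frac12)$. ∎
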